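# Well-Posed Spectral Shifts in Indefinite Stochastic Linear Quadratic Control: Exponentially Many Gaps and Computational Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**— Spectral translation initializes policy iteration by replacing the drift matrix $A$ with $A-\frac r2I$ and lowering $r$ to zero. For indefinite weights, the existing design performs this step with auxiliary positive definite weights. This paper asks whether the true weights could be kept, that is, for which $r\ge0$ the translated stochastic Riccati equation has a stabilizing solution. For mean-square stabilizable systems with $n$ states, these well-posed shifts form a finite union of intervals. We prove that the worst-case number of intervals is $\Theta(n^2)$ without noise, and $2^{\Theta(n)}$ with one Wiener process and any fixed number of inputs. The exponential lower bound holds with a single input, a positive control weight, control-independent noise and a well-posed original problem. When the number of inputs may grow and the data are given in binary, it is coNP-hard to decide whether a segment of shifts is well posed, even if both endpoints are. It is also NP-hard to decide whether any shift is well posed. Without noise, both questions are decidable in polynomial time.

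**Index Terms**— Indefinite stochastic linear quadratic control, operator spectrum, Riccati equation, well-posedness, computational complexity.

## I. Introduction

Policy iteration (PI) solves a linear quadratic problem through a sequence of Lyapunov equations, provided that it starts from a stabilizing gain. A common way to find this gain is to translate the spectrum until the zero gain is stabilizing, and then to undo the translation step by step. Since translation is equivalent to discounting the cost, the method follows a path of discounted problems that ends at the original one.

The related work falls into two groups. The first designs such paths for definite weights. This has been done for deterministic systems [2]–[4], for systems with multiplicative noise [5], and for stochastic games [6]. For a stabilizable control problem with positive definite weights, every problem on the path is solvable. The issue is then whether a discounted gain stabilizes the original plant; see also [7]. The second group studies indefinite weights at a fixed shift. Frequency-domain and Hamiltonian criteria settle the deterministic case [8], [9]. For stochastic linear quadratic (SLQ) control, solvability is governed by a linear matrix inequality and a stochastic algebraic Riccati equation (SARE) [10]–[12].

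Cao, Wang and Cao [1] bring the two groups together in a two-phase algorithm. Phase I translates the spectrum under auxiliary positive definite weights, and Phase II returns to the true weights $Q,R$. The reason given for the auxiliary weights is that $Q+K^\top RK$ may fail to be positive definite, so that it provides no Lyapunov certificate. This raises a question that we have not seen studied: is only the certificate lost, or can the translated problems themselves be unsolvable, and on what set of shifts?

We determine how complicated this set can be and show that multiplicative noise changes the answer. The main contributions are as follows, always for mean-square stabilizable systems.

1) Without noise, the well-posed shifts form at most $8n^2$ intervals, and the order $n^2$ is attained. Whether they contain a given segment is decidable in polynomial time (Theorem 1).

2) With a scalar Wiener process and a fixed number of inputs, the worst-case number of intervals is $2^{\Theta(n)}$ (Theorem 2). In the lower bound, the optimal cost equals $-\infty$ at a shift in each of exponentially many gaps. All these shifts lie on the segment that the translation must traverse.

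3) With a scalar Wiener process, an unrestricted number of inputs and binary data, well-posedness of a segment is coNP-hard, and the existence of a well-posed shift is NP-hard (Theorem 3).

The main tool is a gate by which the SARE squares a complex number of modulus one. Repeated squaring is familiar from semidefinite programming, where it simulates arithmetic circuits [13]. Here it has to be carried out within the monotone structure of a Riccati equation and with a single noise source. Encoding a combinatorial choice in one angle goes back to Plaisted [14], and the quadratic test in Theorem 3 follows the hardness proofs of robust stability analysis [15]. The upper bounds rest on Milnor's theorem [16].

Section II formulates the problem. Sections III and IV treat the noise-free and the stochastic cases. Section V gives two examples, and Section VI concludes.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and a symmetric matrix is identified with its quadratic form. The spectrum and spectral abscissa of an operator are $\sigma(\cdot)$ and $s(\cdot)$. The imaginary unit is $\mathrm i$, and $\mathbb C$ is identified with $\mathbb R^2$. For $z\in\mathbb C$, let
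$$p_z(\xi):=\operatorname{Re}(z\xi^2),\qquad \xi\in\mathbb C .$$
This is a real quadratic form with eigenvalues $\pm|z|$.

## II. Problem formulation and preliminaries

### A. Problem formulation

Consider
$$\mathrm dx=(Ax+Bu)\,\mathrm dt+(Cx+Du)\,\mathrm dw, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a scalar Wiener process. The weights $Q\in\mathbb S^n$ and $R\in\mathbb S^m$ may be indefinite. For a gain $K$, let
$$\mathcal L_K^*(P):=(A-BK)^\top P+P(A-BK)+(C-DK)^\top P(C-DK),$$
and let $\mathcal L_K$ be the adjoint operator.

**Definition 1.** A gain $K$ is *$r$-stabilizing* if $s(\mathcal L_K)<r$.

**Assumption 1.** A $0$-stabilizing gain exists.

For $r\ge0$, the *translated system* is (1) with $A$ replaced by $A-\frac r2I$. In Phase I of [1], $r$ is the quantity $\bar r-2c_k$, which descends from above $s(\mathcal L_0)$ to zero. A progressively measurable control is *admissible* if it and the translated state are square integrable on $\Omega\times[0,\infty)$. Its cost is
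$$J_r(x_0,u):=\mathbb E\int_0^\infty(x^\top Qx+u^\top Ru)\,\mathrm dt .$$
For $P\in\mathbb S^n$, define the quadratic form
$$h_r(P;x,u):=x^\top Qx+u^\top Ru+2x^\top P(Ax+Bu)-r\,x^\top Px+(Cx+Du)^\top P(Cx+Du).$$
Itô's formula gives, for every admissible control,
$$J_r(x_0,u)=x_0^\top Px_0+\mathbb E\int_0^\infty h_r(P;x,u)\,\mathrm dt. \tag{2}$$

**Definition 2.** The shift $r\ge0$ is *well posed* if $h_r(P;\cdot)$ is positive definite in $(x,u)$ for some $P$. The set of well-posed shifts is $\mathcal W$. The shift is *divergent* if $\inf_uJ_r(x_0,u)=-\infty$ for every $x_0$.

The set $\mathcal W$ is relatively open in $[0,\infty)$, and by (2) it contains no divergent shift. The condition $0\in\mathcal W$ is Assumption 2 of [1].

**Problem 1.** How many connected components can $\mathcal W$ have? How hard is it to decide whether $[0,\bar r]\subset\mathcal W$?

### B. Preliminaries

We use the following standard facts [11], [17]. A gain $K$ is $r$-stabilizing if and only if $\mathcal L_K^*(V)<rV$ for some $V>0$. In that case, $u=-Kx+v$ is admissible for every square-integrable adapted $v$, and the state depends continuously on $v$ in $L^2$. Moreover, $s(\mathcal L_K)$ is an eigenvalue of $\mathcal L_K$ with a nonzero eigenmatrix $X\ge0$.

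Put $G(P):=R+D^\top PD$ and $L(P):=B^\top P+D^\top PC$. The translated SARE is
$$\mathcal L_0^*(P)-rP+Q-L(P)^\top G(P)^{-1}L(P)=0. \tag{3}$$
A solution is *stabilizing* if $G(P)>0$ and $G(P)^{-1}L(P)$ is $r$-stabilizing.

**Lemma 1.** Under Assumption 1, $r\in\mathcal W$ if and only if (3) has a stabilizing solution.

**Lemma 2 (Divergence test).** Let $K$ be $r$-stabilizing. Suppose that $h_r(P;x,-Kx)\le0$ for all $x$, and that $v^\top G(P)v<0$ for some $v\in\mathbb R^m$. Then $r$ is divergent.

*Proof of Lemmas 1 and 2:* See Appendix A.

**Lemma 3 (Direct sums).** Run two systems satisfying Assumption 1 side by side, with separate states and inputs, and add their costs. Then $\mathcal W=\mathcal W_1\cap\mathcal W_2$, and a shift divergent for one summand is divergent for the sum.

*Proof:* Certificates for the summands give a block-diagonal certificate for the sum. A certificate for the sum restricts to each summand. For divergence, fix an admissible control in the other summand. ∎

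**Proposition 1.** Let Assumption 1 hold.

1) If $h_{r_0}(P;\cdot)>0$ with $P\ge0$, then $[0,r_0]\subset\mathcal W$. If instead $P\le0$, then $[r_0,\infty)\subset\mathcal W$.

2) If $R>0$, all large shifts are well posed. If $R$ has a negative eigenvalue, all large shifts are divergent.

3) If $Q<0$ and $s(\mathcal L_0)\ge0$, then $s(\mathcal L_0)\notin\mathcal W$.

*Proof:* See Appendix A.

## III. Well-posed shifts without noise

When $C=0$, $D=0$ and $R>0$, define
$$\chi(\lambda):=\det\begin{bmatrix}\lambda I-A&BR^{-1}B^\top\\-Q&\bar\lambda I-A^\top\end{bmatrix},\qquad\lambda\in\mathbb C. \tag{4}$$
Exchanging the block rows gives a Hermitian matrix. Thus $\chi$ is a real polynomial of degree $2n$ in $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$.

**Theorem 1 (Noise-free systems).** Let $C=0$ and $D=0$.

1) Under Assumption 1, $\mathcal W$ has at most $8n^2$ components.

2) For each $n\ge5$, some controllable single-input system has at least $\lfloor(n-1)/4\rfloor^2+1$ components.

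3) For rational data satisfying Assumption 1, both $[0,\bar r]\subset\mathcal W$ and $\mathcal W\ne\varnothing$ are decidable in polynomial time.

*Proof:* See Appendix B.

The proof shows that the ill-posed shifts are the projection of the plane curve $\chi=0$. The next section shows that no curve of polynomial degree can play this role under multiplicative noise.

## IV. Well-posed shifts under multiplicative noise

### A. Networks and their realization by one Wiener process

It is convenient to design a static object first. A *network* consists of the following data.

- There are blocks $\xi=(\xi_0,\dots,\xi_N)\in\mathbb C^{N+1}$, an input $u\in\mathbb R^m$, and a weight $R\in\mathbb S^m$.
- There are wires $k=1,\dots,q$. Wire $k$ has a target $t(k)\in\{0,\dots,N\}$ and a real-linear signal $\eta_k(\xi,u)\in\mathbb C$. The signal depends only on $u$ and on the blocks $\xi_j$ with $j>t(k)$.

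Let $\iota_k$ embed $\mathbb C$ as block $t(k)$. For $P\in\mathbb S^{2N+2}$, $\Gamma\in\mathbb S^q$ and $z\in\mathbb C$, define two quadratic forms in $(\xi,u)$:
$$\Delta_\Gamma(P):=\sum_{k,l}\Gamma_{kl}(\iota_k\eta_k)^\top P(\iota_l\eta_l)-\xi^\top P\xi,$$
$$\phi_{\Gamma,z}(P):=p_z(\xi_0)+\sum_{j=1}^N|\xi_j|^2+u^\top Ru+\Delta_\Gamma(P).$$
When $\Gamma=I$, the wires read only the $2\times2$ diagonal blocks of $P$. We use two certificates.

**(Y)** For some $P$, the form $\phi_{\Gamma,z}(P)$ is positive definite.

**(N)** For some $K$, $P$, $V>0$ and $v$, the forms $\Delta_\Gamma(V)$ and $\phi_{\Gamma,z}(P)$ are negative definite on the subspace $u=-K\xi$, and $\phi_{\Gamma,z}(P)$ is negative at $(\xi,u)=(0,v)$.

Both conditions are open in $\Gamma$.

For $\omega\ge2$, the *realization* of the network has the state $y=(y_0,\dots,y_q)\in\mathbb C^{q+1}$, so $n=2q+2$. With $\xi:=\sum_{k=1}^q\omega^k\iota_ky_k$, its dynamics are
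$$\begin{aligned}\mathrm dy_0&=-\tfrac12(1-\mathrm i)y_0\,\mathrm dt+\xi_0\,\mathrm dw,\\ \mathrm dy_k&=-\tfrac12\omega^{2k}y_k\,\mathrm dt+\eta_k(\xi,u)\,\mathrm dw,\qquad k=1,\dots,q.\end{aligned} \tag{5}$$
Its running cost is
$$p_{2\mathrm i}(y_0)+p_1(\xi_0)+\sum_{j=1}^N|\xi_j|^2+u^\top Ru. \tag{6}$$
This is a problem of the form considered in Section II. Define
$$\Gamma_{kl}(r):=\frac{2\omega^{k+l}}{\omega^{2k}+\omega^{2l}+2r},\qquad z(r):=\frac{1+r+\mathrm i}{1+r-\mathrm i}=e^{\mathrm i\theta(r)}. \tag{7}$$
Here $\theta(r)=2\arctan\frac1{1+r}$ decreases from $\pi/2$ to $0$ as $r$ runs over $[0,\infty)$.

**Lemma 4 (Realization).** The system (5) satisfies $s(\mathcal L_0)<0$, and
$$\|\Gamma(r)-I\|\le9/\omega,\qquad0\le r\le\omega. \tag{8}$$
If (Y) holds at $(\Gamma(r),z(r))$, then $r$ is well posed. If (N) holds there, then $r$ is divergent.

*Proof:* See Appendix C.

Thus the slow state $y_0$ converts the shift into a point on the unit circle. The separated time scales of the other states make one Wiener process act like $q$ almost independent ones.

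### B. A gate that doubles the angle

Let $u$ be a scalar input and $b_j>0$. *Gate $j$* consists of two wires with target $j-1$:
$$\eta_j^+=\frac{\mathrm i\xi_j}{b_j}+b_ju,\qquad\eta_j^-=\mathrm i\Bigl(\frac{\mathrm i\xi_j}{b_j}-b_ju\Bigr). \tag{9}$$

**Lemma 5 (Gate identities).** If $F=\tau|\cdot|^2+p_\zeta$ with $\tau\in\mathbb R$ and $\zeta\in\mathbb C$, then
$$F(\eta_j^+)+F(\eta_j^-)=2\tau\bigl(b_j^{-2}|\xi_j|^2+b_j^2u^2\bigr)-4u\operatorname{Im}(\zeta\xi_j). \tag{10}$$
If $|z|=1$, then
$$|\xi|^2-2\bigl(\operatorname{Im}(z\xi)\bigr)^2=p_{z^2}(\xi). \tag{11}$$

*Proof:* The parallelogram law and $(\eta_j^+)^2+(\eta_j^-)^2=4\mathrm i\xi_ju$ give (10). For (11), use $\operatorname{Re}(c^2)=|c|^2-2(\operatorname{Im}c)^2$ with $c=z\xi$. ∎

Suppose that block $j-1$ carries the form $p_z$ with $|z|=1$. Minimizing $|\xi_j|^2+2u^2-4u\operatorname{Im}(z\xi_j)$ over $u$ leaves $p_{z^2}$ in block $j$. The minimization subtracts a square, but the trace of that square is constant on the unit circle and is cancelled by the state weight. The gate can therefore be iterated. Throughout, we write
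$$z_j:=z^{2^j},\qquad\psi_j:=\operatorname{Im}(z_{j-1}\xi_j).$$

### C. Main results

**Theorem 2 (Number of components).**

1) Under Assumption 1, $\mathcal W$ has at most $7^{\,mn+2m^2+2n+3}$ components.

2) For every $n\ge13$, there is a system with $n$ states, $m=1$, $D=0$ and $R>0$ that satisfies Assumption 1 and $0\in\mathcal W$, and has the following property. The interval $[0,s(\mathcal L_0))$ contains $2^{\lfloor(n-13)/4\rfloor}$ well-posed shifts, any two of which are separated by a divergent shift.

Consequently, for each fixed $m\ge1$, the worst-case number of components is $2^{\Theta(n)}$.

*Proof:* See Appendix D.

In item 2), all gates share one input, at the price of coefficients of very different magnitudes. Giving each gate its own input keeps the bit length polynomial and allows $\mathcal W$ to be prescribed.

**Proposition 2 (Prescribing the well-posed shifts).** Let $N$ be given in unary, and let
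$$\mathcal G(\theta):=R_0+\sum_l\varsigma_l\cos(2^{j_l}\theta)\,g_lg_l^\top$$
be a finite sum with rational $R_0\in\mathbb S^d$ and $g_l\in\mathbb R^d$, signs $\varsigma_l=\pm1$, and levels $j_l\in\{0,\dots,N\}$. Let $\bar r>0$ and $\delta\in(0,1]$ be rational. One can construct in polynomial time a rational system (1) with $s(\mathcal L_0)<0$ and $R=\operatorname{diag}(2I_N,R_0)$ such that, for $r\in[0,\bar r]$,
$$\begin{aligned}\lambda_{\min}\bigl(\mathcal G(\theta(r))\bigr)\ge\delta&\ \Longrightarrow\ r\text{ is well posed},\\ \lambda_{\min}\bigl(\mathcal G(\theta(r))\bigr)\le-\delta&\ \Longrightarrow\ r\text{ is divergent}.\end{aligned}$$

*Proof:* See Appendix E.

**Theorem 3 (Hardness).** Let the data be rational and given in binary, with $n$ and $m$ unrestricted.

1) Deciding whether $[0,\bar r]\subset\mathcal W$ is coNP-hard. This holds even if Assumption 1 is satisfied, $R>0$, $0<s(\mathcal L_0)<\bar r$, both $0$ and $\bar r$ are well posed, and every negative instance has a divergent shift in $(0,\bar r)$.

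2) Deciding whether $\mathcal W\ne\varnothing$ is NP-hard. This holds even if $s(\mathcal L_0)<0$ and every shift of a negative instance is divergent.

*Proof:* See Appendix F.

**Remark 1.** The theorems concern the continuous segment of shifts. A discrete schedule may step over a gap, and no lower bound on an iteration count is claimed.

**Remark 2.** The gaps disappear if the state weight may vary with $r$. Suppose that $h_0(\widetilde P;\cdot)>0$ and $\kappa\ge\lambda_{\max}(\widetilde P)$. Replacing $Q$ by $Q+r\kappa I$ changes $h_r(\widetilde P;\cdot)$ into $h_0(\widetilde P;\cdot)+r\,x^\top(\kappa I-\widetilde P)x$, so every shift becomes well posed. This repair requires a bound on $\widetilde P$, which the auxiliary weights of [1] do not.

## V. Examples

### A. A scalar plant

Let $\dot x=x+u$, $Q=-1/4$ and $R=1$. Then $\chi(\lambda)=|\lambda-1|^2-1/4$, and Appendix B gives
$$\mathcal W=[0,1)\cup(3,\infty).$$
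The original problem is well posed and $s(\mathcal L_0)=2$. The segment from any well-posed starting shift above $2$ down to zero contains the whole gap $[1,3]$.

### B. The load-frequency model of [1]

This model has $D=[0\ \ 0\ \ 0.2]^\top$, $R=-0.02$ and $s(\mathcal L_0)\approx3.49$. Substituting its remaining data gives
$$-h_{62}\bigl(\tfrac12I;x,0\bigr)=x^\top\begin{bmatrix}43.595&-5&-2.5\\-5&40.4982&-3\\-2.5&-3&1.0498\end{bmatrix}x.$$
The matrix is positive definite, because its leading $2\times2$ block exceeds $35I$ and $(2.5^2+3^2)/35<1.0498$. Hence, for small $\epsilon>0$, the matrix $P=(\frac12-\epsilon)I$ satisfies $h_r(P;x,0)\le0$ for all $r\ge62$, while $G(P)=-0.04\epsilon<0$. By Lemma 2, every $r\ge62$ is divergent. The shifts actually used in [1] are smaller, but the starting shift could not be taken arbitrarily large under the true weights.

## VI. Conclusion

This paper has studied the shifts at which an indefinite SLQ problem remains well posed. In the worst case they form quadratically many intervals without noise, and exponentially many with one Wiener process and one input. With an unrestricted number of inputs, checking a whole translation path is coNP-hard. The change of weights in [1] therefore avoids an obstruction in the translated problems themselves. Two questions remain open. One is the number of components when $m$ is proportional to $n$, for which our bounds are $2^{\Omega(n)}$ and $2^{O(n^2)}$. The other is whether Theorem 3 holds for a fixed number of inputs.

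## Appendix

### A. Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** If a system is mean-square stabilizable and $h_0(P;\cdot)>0$ for some $P$, then its SARE has a stabilizing solution. This is [12, Theorems 4.2–4.3], in the form quoted in [1, Lemma 1]. Applying it to the translated system proves necessity.

Conversely, let $P$ be a stabilizing solution with gain $K$, and let $V$ solve $\mathcal L_K^*(V)-rV=-I$. With $v=u+Kx$,
$$h_r(P-\epsilon V;x,u)=v^\top G(P)v+\epsilon|x|^2+\epsilon\,O(|x||v|+|v|^2).$$
This is positive definite for small $\epsilon>0$. ∎

**Proof of Lemma 2.** Use $u=-Kx+\beta(t)v$, where $\beta(t)=M\sin(Tt)$ on $[0,2\pi]$, $\beta=0$ afterwards, and $T$ is a positive integer. For a constant vector $c$,
$$h_r(P;x,u)\le2\beta\,c^\top x+\beta^2v^\top G(P)v.$$
The mean $\mathbb Ex(t)$ solves a linear differential equation with forcing $\beta Bv$. As $T\to\infty$, it converges uniformly on $[0,2\pi]$ to the unforced solution. Hence $\int\beta\,c^\top\mathbb Ex\,\mathrm dt\to0$ by the Riemann–Lebesgue lemma. By (2),
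$$\inf_uJ_r(x_0,u)\le x_0^\top Px_0+\pi M^2v^\top G(P)v.$$
Let $M\to\infty$. ∎

**Proof of Proposition 1.** Item 1) follows from $h_r=h_{r_0}-(r-r_0)x^\top Px$.

For item 2), let $R>0$ and take $P=-\epsilon I$ with $G(P)>0$. The left side of (3) is the Schur complement of $G(P)$ in $h_r(P;\cdot)$, and it equals $\epsilon rI+O(1)>0$ for large $r$. If $R$ has a negative eigenvalue, apply Lemma 2 with $K=0$ and $P=(r-\mathcal L_0^*)^{-1}(Q)$, which tends to zero as $r\to\infty$.

For item 3), let $r=s(\mathcal L_0)$ and $\mathcal L_0(X)=rX$ with $0\ne X\ge0$. For every $P$,
$$\operatorname{Tr}\bigl[X(Q+\mathcal L_0^*(P)-rP)\bigr]=\operatorname{Tr}(XQ)<0.$$
Thus $h_r(P;x,0)$ is not positive definite. ∎

### B. Proof of Theorem 1

If $R\not>0$, then $\mathcal W=\varnothing$. Let $R>0$. For a stabilizable pair and symmetric $Q$, the algebraic Riccati equation has a stabilizing solution if and only if its Hamiltonian matrix has no imaginary eigenvalue [9, Theorem 13.6]. Up to sign, $\chi(r/2+\mathrm i\nu)$ is the characteristic polynomial of the translated Hamiltonian at $\mathrm i\nu$. Lemma 1 therefore gives
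$$\mathcal W=[0,\infty)\setminus\{2\operatorname{Re}\lambda:\chi(\lambda)=0\}. \tag{12}$$

*Item 1).* By Milnor's theorem [16], a subset of $\mathbb R^M$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{M-1}$ components. The set removed in (12) is thus a union of at most $2n(4n-1)$ intervals. Hence $\mathcal W$ has at most $2n(4n-1)+1\le8n^2$ components.

*Item 2).* Take the chain of $n$ integrators with $R=1$. A Schur complement in (4) gives
$$\chi(\lambda)=|\lambda|^{2n}+\Pi(\lambda)^*Q\,\Pi(\lambda),\qquad\Pi(\lambda)=(1,\lambda,\dots,\lambda^{n-1})^\top.$$
Write $\lambda=\alpha+\mathrm i\nu$, put $k=\lfloor(n-1)/4\rfloor$, and let
$$f:=\prod_{a=1}^k(\nu^2-a)^2+\prod_{b=0}^{k-1}(\alpha-\nu^2-bk)^2.$$
The real zeros of $f$ occur exactly on the lines $\alpha=1,\dots,k^2$. Hence $f\ge2\delta$, for some $\delta>0$, on the lines $\alpha=\frac12,\frac32,\dots,k^2+\frac12$.

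The polynomial $f$ has degree $4k\le n-1$ and is even in $\nu$. It is therefore a real symmetric polynomial in $(\lambda,\bar\lambda)$, and for any $M>0$ there is $Q\in\mathbb S^n$ with $\Pi^*Q\Pi=M(f-\delta)$. Then $\chi>0$ on the half-integer lines. For large $M$, we have $\chi<0$ at the zeros of $f$, so $\chi$ vanishes somewhere on each of the $k^2$ integer lines. By (12), there are at least $k^2+1$ components.

*Item 3).* By Proposition 1, $\mathcal W\ne\varnothing$ if and only if $R>0$. The coefficients of $\chi$ can be computed in polynomial time by interpolation. By (12), the segment question is then an existential sentence in two real variables. Such sentences are decidable in polynomial time when the polynomials are given by their full coefficient lists [18]. ∎

### C. Proof of Lemma 4

Set $u=0$ and consider $|y_0|^2+\sum_{k\ge1}M^{t(k)+1}|y_k|^2$. A state $y_k$ with $k\ge1$ enters the diffusion only of $y_0$ and of states with smaller targets. In the generator, the coefficient of $|y_k|^2$ is therefore at most $-M^{t(k)+1}+O(M^{t(k)})$, and that of $|y_0|^2$ is $-1$. Taking $M$ large gives $s(\mathcal L_0)<0$.

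For $r\le\omega$, we have $|\Gamma_{kk}-1|\le1/\omega$ and $0\le\Gamma_{kl}\le2\omega^{-|k-l|}$ for $k\ne l$. Row sums give (8). Also $\Gamma(r)\ge0$, because it is the Gram matrix in $L^2(0,\infty)$ of the functions $\omega^ke^{-(\omega^{2k}+r)t/2}$.

Fix $r$, and abbreviate $\Gamma=\Gamma(r)$ and $z=z(r)$. For $P\in\mathbb S^{2N+2}$, define
$$\widehat P(y):=\sum_{k,l\ge1}\Gamma_{kl}(\iota_ky_k)^\top P(\iota_ly_l).$$
Since $\Gamma_{kl}\bigl(\frac12\omega^{2k}+\frac12\omega^{2l}+r\bigr)=\omega^{k+l}$, the translated drift applied to $\widehat P$ gives $-\xi^\top P\xi$. The translated generator thus maps $\widehat P$ to $\Delta_\Gamma(P)$.

Let $\zeta=2\mathrm i/(1+r-\mathrm i)$, so that $1+\zeta=z$. The translated generator maps $p_\zeta(y_0)$ to $-p_{2\mathrm i}(y_0)+p_\zeta(\xi_0)$. Adding the cost (6), the form $P':=\widehat P+p_\zeta(y_0)$ satisfies
$$h_r(P';y,u)=\phi_{\Gamma,z}(P)(\xi,u). \tag{13}$$
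Finally, the translated generator maps $|y|^2$ to a form bounded above by
$$-|y|^2+c\,(|\xi|^2+|u|^2) \tag{14}$$
for some constant $c$.

Under (Y), (13) and (14) show that $h_r(P'-\epsilon I;\cdot)$ is positive definite in $(y,u)$ for small $\epsilon>0$.

Under (N), we have $\widehat V\ge0$, since $\Gamma\otimes V\ge0$. By (14), for small $\epsilon>0$, the generator of $\widehat V+\epsilon I$ is negative definite in $y$ under the feedback $u=-K\xi$. This feedback is therefore $r$-stabilizing. By (13), Lemma 2 applies to $P'$. ∎

### D. Proof of Theorem 2

*Step 1: the upper bound.* A shift $r\ge0$ is well posed if and only if, for some $\epsilon\ne0$, equation (3) with $Q-\epsilon^2I$ in place of $Q$ has a solution with $G(P)>0$. Sufficiency follows from a Schur complement. Necessity follows from Lemma 1, because positive definiteness of $h_r(P;\cdot)$ survives a small change of $Q$.

For $r\notin\sigma(\mathcal L_0)$, this condition says that there are $\epsilon\ne0$, an invertible $F\in\mathbb R^{m\times m}$ and $Y\in\mathbb R^{m\times n}$ with
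$$G(P)=F^\top F,\quad L(P)=F^\top Y,\quad\text{where }P:=(r-\mathcal L_0^*)^{-1}(Q-\epsilon^2I-Y^\top Y).$$
Multiply the first two equations by $d(r):=\det(r-\mathcal L_0^*)$, and append
$$FF'=I,\qquad\epsilon\epsilon'=1,\qquad d(r)d'=1,\qquad r=\rho^2.$$
These equations have degree at most two in the variables other than $r$, and degree at most $n^2$ in $r$.

Introduce variables for the $2n-1$ powers $r,r^2,\dots,r^n,r^{2n},\dots,r^{n^2}$, linked by quadratic equations. Every power of $r$ up to $n^2$ is a product of at most two of them. We obtain equations of degree at most four in
$$M=mn+2m^2+2n+3$$
variables, whose solution set projects onto $\mathcal W\setminus\sigma(\mathcal L_0)$. By Milnor's theorem, this projection has at most $7^M$ components. Since $\mathcal W$ is relatively open and $\sigma(\mathcal L_0)$ is finite, every component of $\mathcal W$ contains one of them. This proves item 1).

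*Step 2: a single-input network.* Let $N=\lfloor(n-5)/4\rfloor\ge2$. Put $\mu_j=(2^j-1)/2$ and $\tau_0=0$. For $j=1,\dots,N$, choose $b_j>0$ and define $\tau_j$ successively by
$$2b_j^2\tau_{j-1}\le\frac1{2N},\qquad\tau_j:=2b_j^{-2}\tau_{j-1}+\mu_j.$$
Set
$$\Lambda_0:=\sum_{j=1}^N2b_j^2\tau_{j-1}\le\frac12,\qquad\epsilon:=\frac{1-\Lambda_0}{\tau_N+\mu_N+1/4},\qquad\Lambda:=\Lambda_0+\epsilon(\tau_N+\mu_N).$$
Then $1-\Lambda=\epsilon/4$.

The network has one input $u$, the weight $R=2$, the gates $1,\dots,N$, and one further wire $\sqrt\epsilon\,u$ with target $N$. Thus $q=2N+1$. Since wires from a block lead only to lower blocks, the form $V_0=\sum_jM^j|\xi_j|^2$ with large $M$ satisfies
$$\Delta_I(V_0)\le-|\xi|^2+\kappa u^2 \tag{15}$$
for some $\kappa>0$.

Let $|z|=1$ and $\psi:=\sum_{j=1}^N\psi_j$, and define
$$P^\circ:=p_z(\xi_0)+\sum_{j=1}^N|\xi_j|^2-2\psi^2.$$
By (11), its $j$th diagonal block is $p_{z_j}$. By (10),
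$$\phi_{I,z}(P^\circ)=2(u-\psi)^2+\epsilon\operatorname{Re}(z_N)\,u^2. \tag{16}$$

*Step 3: (Y) holds at $\Gamma=I$ when $z_N=1$.* By (15) and (16),
$$\phi_{I,z}(P^\circ-\epsilon'V_0)\ge\epsilon'|\xi|^2+(\epsilon-\epsilon'\kappa)u^2,$$
which is positive definite for small $\epsilon'>0$.

*Step 4: (N) holds at $\Gamma=I$ when $z_N=-1$.* Use the feedback $u=\psi$, and define
$$U:=\sum_{j=1}^N2b_j^{-2}\tau_{j-1}|\xi_j|^2+4\psi\sum_{j=1}^N\mu_{j-1}\psi_j+\psi^2.$$
Since $4\mu_{j-1}+1=2\mu_j$, (11) shows that the $j$th diagonal block of $U$ is $\tau_j|\cdot|^2-\mu_jp_{z_j}$. This block is positive semidefinite because $\tau_j\ge\mu_j$. By (10) and $z_N=-1$,
$$\Delta_I(U)=\Lambda u^2+4(u-\psi)\sum_{j=1}^N\mu_{j-1}\psi_j-\psi^2. \tag{17}$$
On $u=\psi$ this equals $-\frac\epsilon4\psi^2$. In particular, with the signals evaluated at $u=\psi$,
$$U=\sum_kU(\iota_k\eta_k)+\frac\epsilon4\psi^2\ge0.$$
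Hence $V:=V_0+(4\kappa/\epsilon)U$ is positive definite, and (15) gives $\Delta_I(V)\le-|\xi|^2$ on $u=\psi$.

By (16) and (17), $\phi_{I,z}(P^\circ-4U)$ vanishes on $u=\psi$. Its value at $(\xi,u)=(0,1)$ is
$$2-\epsilon-4\Lambda=-2.$$
Thus (N) holds with $P=P^\circ-4U+\epsilon'V$ for small $\epsilon'>0$.

*Step 5: realization.* Define $r_k$ by $\theta(r_k)=k\pi2^{-N}$ for $k=1,\dots,2^{N-1}$. These shifts decrease with $k$, the last one is $0$, and $z(r_k)^{2^N}=(-1)^k$. The certificates are open in $\Gamma$, and there are finitely many $r_k$. By Lemma 4, for large $\omega$, the realization has $r_k$ well posed for even $k$ and divergent for odd $k$. It has $4N+4$ states and is mean-square stable.

*Step 6: removing the control from the noise.* Make the input of the realization a new state $a$, with
$$\dot a=\alpha a+u',\qquad2\alpha>r_1.$$
Keep the running cost (6), with $a$ in place of $u$, and add $\epsilon_0u'^2$ with $\epsilon_0>0$. The new system has $D=0$ and control weight $\epsilon_0$. It satisfies $s(\mathcal L_0)\ge2\alpha$, since $a^2$ is an eigenform of $\mathcal L_0^*$. The feedback $u'=-(\alpha+1)a$ stabilizes it, because the realization is stable.

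If $P$ certifies $r_k$ for the realization, then $\operatorname{diag}(P,0)$ gives the positive definite form $h_{r_k}(P;y,a)+\epsilon_0u'^2$. So the even shifts remain well posed.

For odd $k$, the realization has a square-integrable control $u$ with $J_{r_k}(0,u)<0$. The adapted processes
$$u_T(t)=T\int_0^te^{-T(t-t')}u(t')\,\mathrm dt'$$
vanish at zero, have square-integrable derivatives, and converge to $u$ in $L^2$. By stability, $J_{r_k}(0,u_T)<0$ for large $T$. In the new translated system, the control $u'=\dot u_T-(\alpha-r_k/2)u_T$ produces $a=u_T$. For small $\epsilon_0$, chosen once for all odd $k$, this control has negative cost from the zero state. Adding large multiples of it to any admissible control shows that $r_k$ is divergent.

We now have $4N+5$ states and $2^{N-2}$ well-posed shifts, including $0$, separated by divergent ones. Pad to $n$ states with decoupled stable states, using Lemma 3. This proves item 2). For $m>1$, append inputs that enter only the cost, with weight one. ∎

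### E. Proof of Proposition 2

Use the inputs $u_1,\dots,u_N$ and $v\in\mathbb R^d$, with $R=\operatorname{diag}(2I_N,R_0)$. Gate $j$ uses $u_j$ and $b_j=1$. For each $l$, add a wire with target $j_l$, whose signal is $g_l^\top v$ if $\varsigma_l=1$ and $\mathrm i\,g_l^\top v$ if $\varsigma_l=-1$.

Let $z=e^{\mathrm i\theta}$, $e_j:=u_j-\psi_j$, and $P^\circ:=\sum_{j=0}^Np_{z_j}(\xi_j)$. Lemma 5 gives
$$\phi_{I,z}(P^\circ)=2|e|^2+v^\top\mathcal G(\theta)v. \tag{18}$$
Put
$$\gamma:=\sum_l|g_l|^2,\quad\kappa:=7^N(6+\gamma),\quad\epsilon:=\frac\delta{2\kappa},\quad V:=\sum_{j=0}^N7^j|\xi_j|^2,$$
and let $\Sigma:=|\xi|^2+|e|^2+|v|^2$. Since $|\eta_j^+|^2+|\eta_j^-|^2\le6|\xi_j|^2+4e_j^2$,
$$\sum_k|\eta_k|^2\le(6+\gamma)\Sigma,\qquad\Delta_I(V)\le-|\xi|^2+\kappa(|e|^2+|v|^2). \tag{19}$$

Suppose that $\mathcal G(\theta)\ge\delta I$. Then (18) and (19) give
$$\phi_{I,z}(P^\circ-\epsilon V)\ge\epsilon\Sigma.$$

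Suppose instead that $v_*^\top\mathcal G(\theta)v_*\le-\delta$ for a unit vector $v_*$. On the feedback subspace $e=0$, $v=0$, we have
$$\Delta_I(V)\le-\Sigma,\qquad\phi_{I,z}(P^\circ+\epsilon V)\le-\epsilon\Sigma.$$
The second inequality also holds at $(\xi,u,v)=(0,0,v_*)$.

It remains to replace $I$ by $\Gamma(r)$. Take $\omega=\lceil\max\{\bar r,36\kappa/\epsilon\}\rceil$. For $r\le\bar r$ and any symmetric $X$, (8) and (19) give
$$|\Delta_{\Gamma(r)}(X)-\Delta_I(X)|\le\frac9\omega\|X\|(6+\gamma)\Sigma.$$
Since $\|V\|=7^N$ and $\|P^\circ\pm\epsilon V\|\le2$, each error is at most $\epsilon\Sigma/2$. Thus (Y) holds at $\Gamma(r)$ in the first case and (N) in the second, and Lemma 4 applies. The number $\omega^{2q}$ has polynomial bit length, and so do all coefficients of (5) and (6). ∎

### F. Proof of Theorem 3

We first encode signs in one angle. Let $\ell\ge7$, and put $c_a(\theta):=\cos(2^{a\ell}\theta)$ for $a=1,\dots,n_0$. Given $\beta\in\{1,2\}^{n_0}$, set
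$$\theta_\beta:=\pi\sum_a\beta_a2^{-a\ell}.$$
In $2^{a\ell}\theta_\beta$, the terms with index below $a$ are multiples of $2\pi$, and those with index above $a$ sum to at most $4\pi2^{-\ell}$. Hence
$$2^{a\ell}\theta_\beta\equiv\pi\beta_a+\epsilon_a\pmod{2\pi},\qquad0\le\epsilon_a\le4\pi2^{-\ell}. \tag{20}$$
Moreover, $\pi2^{-\ell}\le\theta_\beta\le\pi/2$, so $\theta_\beta=\theta(r)$ for some $r\in[0,2^\ell)$.

*Item 1).* We reduce from MAX-CUT, which is NP-complete [19]. An instance is a graph with $n_0$ vertices and edge set $E$, together with an integer $1\le k_0\le|E|$. Let $\ell$ be the least integer with $2^\ell\ge101|E|$, and put
$$N=n_0\ell,\qquad\bar r=2^{N+1}|E|,\qquad\delta=\frac1{1+8|E|}.$$
For an edge $e=ab$, write $d_e=c_a-c_b$. With $v=(v_0,(v_e)_{e\in E})$, define
$$\begin{aligned}v^\top\mathcal G(\theta)v&:=(4k_0-2)v_0^2+\sum_e(v_e^2+2v_0v_ed_e)\\&=f(\theta)v_0^2+\sum_e(v_e+d_ev_0)^2,\end{aligned}$$
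where $f:=4k_0-2-\sum_ed_e^2$. This has the form required in Proposition 2, with $R_0>0$, because
$$2v_0v_e=(\tfrac12v_0+v_e)^2-(\tfrac12v_0-v_e)^2.$$
Since $|d_e|\le2$, the inequality $f\ge1$ implies $\mathcal G\ge\delta I$, and $f\le-1$ implies $\lambda_{\min}(\mathcal G)\le-\delta$.

The function $\sum_ed_e^2$ is convex in $c\in[-1,1]^{n_0}$, so its maximum over the cube is four times the maximum cut. If every cut has fewer than $k_0$ edges, then $f\ge2$ for all $\theta$, and $[0,\bar r]\subset\mathcal W$.

If some cut has at least $k_0$ edges, encode it by $\beta$. By (20),
$$\sum_ed_e(\theta_\beta)^2\ge k_0(2-8\pi2^{-\ell})^2\ge4k_0-1.$$
Thus $f(\theta_\beta)\le-1$, and the corresponding shift is divergent.

Both endpoints are well posed in either case. At $r=0$, we have $\theta=\pi/2$ and all $c_a=1$. At $r=\bar r$, we have $2^N\theta\le1/|E|$, so $\sum_ed_e^2\le1$. Hence $f\ge1$ at both endpoints.

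Finally, take the direct sum with $\dot x=\frac12x+u$, whose weights are both one. By Lemma 3, this preserves $\mathcal W$ and the divergent shifts. The sum is stabilizable and has $R>0$ and $s(\mathcal L_0)=1$.

*Item 2).* We reduce from 3-SAT [19], with $n_0$ variables and three literals per clause. Take $\ell=7$, $N=7n_0+1$, $\bar r=2^7$ and $\delta=1/4$. Let $\mathcal G(\theta)$ be diagonal, with the following entries.

- For each variable $a$, there is the entry $\cos(2^{7a+1}\theta)-\frac12$.
- For each clause, there is the entry $2+\sum\pm c_a(\theta)$. The sum runs over its literals, with the minus sign for negated ones.

Given a satisfying assignment, put $\beta_a=2$ for true variables and $\beta_a=1$ for false ones. In (20) we have $\epsilon_a<0.1$, so all entries at $\theta_\beta$ exceed $1/4$. Some $r<\bar r$ is therefore well posed.

Suppose that the formula is unsatisfiable, and fix any $\theta$. If all variable entries exceed $-1/4$, then $c_a^2>5/8$, and hence $|c_a|>3/4$, for every $a$. The signs of the $c_a$ then falsify some clause, whose entry is below $2-9/4=-1/4$. In either case $\lambda_{\min}(\mathcal G(\theta))\le-1/4$, so every $r\in[0,\bar r]$ is divergent.

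To handle larger shifts, take the direct sum with $\mathrm dx=-\frac12x\,\mathrm dt+u\,\mathrm dw$, with state weight $1+\bar r$ and control weight $-1$. For this summand,
$$h_r(P;x,u)=\bigl(1+\bar r-(1+r)P\bigr)x^2+(P-1)u^2.$$
It is well posed for $r<\bar r$. For $r>\bar r$, it is divergent by Lemma 2 with $K=0$ and $P=(1+\bar r)/(1+r)$. The sum is mean-square stable, and Lemma 3 completes the reduction. ∎
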